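# An Approximation Scheme for Stochastic Inventory Distribution Problems with Linear Costs and Bounded Cost Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A warehouse that supplies retailers facing random demand gives rise to a dynamic program whose dimension grows with the number of retailers and with the lead times. Decomposition by prices is a standard heuristic for this problem. In this paper, we show that such a decomposition can come arbitrarily close to the optimal cost in polynomial time. We consider a finite horizon model with divisible goods, backlogging, linear holding and backlog costs, and no fixed costs or capacities. Holding stock at a retailer costs at least as much as holding it at the warehouse. For every fixed $\epsilon>0$ and every fixed bound on the ratios between the unit costs, we give a randomized policy whose expected cost is at most $1+\epsilon$ times that of the optimal nonanticipative policy. Its running time is polynomial in the number of retailers, the horizon and the lead times. Demands may be nonstationary and arbitrarily correlated, and are accessed only through conditional simulation. The result extends to assemble-to-order systems with bounded product size and component commonality, and to distribution trees of bounded depth with a common backlog cost and holding costs that do not decrease downstream. The degree of the polynomial is very large.

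## 1 Introduction

Prices are a common way to break a large dynamic program into small ones. In network revenue management, Adelman (2007) obtains time-dependent prices from an approximate linear program. Tong and Topaloglu (2014) show that this linear program has a compact equivalent, because its constraints are generated by the dual of a network flow problem. They close by asking whether such results carry over to other settings, and the first setting they name is inventory distribution.

What one ultimately wants in that setting is a tractable policy that is nearly optimal. Clark and Scarf (1960) solve serial systems exactly, but their decomposition fails once a warehouse serves several retailers, since stock sent to one retailer cannot be recovered for another. Prices that depend only on time do not repair this failure, as the value of warehouse stock depends on the realized demands. There is also a difficulty of scale. The optimal cost is created by forecast errors and can be negligible relative to the volume of demand. An error that is small per period or per unit sold therefore says little about relative performance.

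In this paper, we give a polynomial-time approximation scheme for the finite horizon distribution problem with backlogging, divisible goods and linear costs. We assume that the ratios between the unit costs are bounded by a constant, that holding costs at the retailers are at least those of their suppliers, and that future demands can be simulated given the past. The number of retailers, the lead times and the joint distribution of the demands are arbitrary. The argument has three parts. First, we solve a single location problem to any relative accuracy with a constant depth of nested simulation. Second, we compute upper and lower bounds on all cumulative shipments that enclose a nearly optimal solution, and whose total expected width is a constant multiple of the optimal cost. This is the main step, as it turns additive errors into relative ones. Third, we coordinate the locations within these bounds by a constant number of updates of scenario-dependent prices.

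Much of the literature on distribution systems works with relaxations. Federgruen and Zipkin (1984) allow stock to be rebalanced among the retailers, and Kunnumkal and Topaloglu (2008) penalize this rebalancing with Lagrange multipliers. For general demand processes, Levi et al. (2007) obtain a factor of two at a single location by cost balancing, and Levi et al. (2017) extend the approach to serial and assembly systems. For a warehouse with many retailers, Hu (2026) obtains constant factors, 5/2 in the main setting, when demand vectors are independent and identically distributed over time. That work covers fixed costs and the long-run average criterion, which ours does not. For assemble-to-order systems, Reiman et al. (2023) give policies that are asymptotically optimal as lead times grow. Approximation schemes are available for a single item with independent demands (Halman et al. 2009) and for classes of stochastic programs with a fixed number of stages (Swamy and Shmoys 2012). We know of no earlier approximation scheme for distribution systems with arbitrarily many retailers and periods, even with independent demands and bounded cost ratios.

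The closest work in method is that of Goldberg and Chen (2018) on optimal stopping and Cetin et al. (2025) on online packing. They obtain additive guarantees with a depth of nested simulation that does not grow with the horizon. Our single location procedure combines a weighted form of the expansion of Goldberg and Chen (2018) with cost balancing and with the unit-by-unit view of Muharremoglu and Tsitsiklis (2008). The construction of the bounds uses an averaging argument in the spirit of the shifting technique of Hochbaum and Maass (1985). The price update is the online gradient method of Zinkevich (2003).

Section 2 gives the model and the main theorem. Section 3 replaces the availability constraints by exact penalties. Sections 4, 5 and 6 carry out the three parts of the argument. Section 7 treats trees with many depots, Section 8 interprets the result and Section 9 concludes.

## 2 Problem Formulation

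We have an acyclic network on a set of locations $\mathcal V$, each of which is a *depot* or a *retailer*. The predecessors and successors of location $v$ are $\mathcal P(v)$ and $\mathcal S(v)$. A retailer has one predecessor and no successors. Releasing a unit to $v$ consumes one unit at each location in $\mathcal P(v)$, and the unit arrives $L_v\ge0$ periods later. A depot without predecessors has an unlimited outside supplier. Goods are divisible, the system starts empty and unmet demand at the retailers is backlogged.

We assume that the network is *aligned*, meaning that there are nonnegative integers $\ell_v$ with $\ell_w=\ell_v+L_v$ for every arc $(v,w)$. Every distribution tree is aligned, whatever its lead times. Location $v$ makes its decision for *stage* $t\in\{1,\dots,\tau\}$ in period $\ell_v+t$, and it is charged for this stage in period $\ell_v+L_v+t$. Thus, the horizons of the locations are staggered by the lead times. The total number of periods is $T=\tau+\max_v(\ell_v+L_v)$.

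A scenario is a sequence $(\xi_1,\dots,\xi_{T+1})$, where $\xi_s$ is observed at the start of period $s$. The demands are nonnegative functions of the scenario. The distribution of the scenario is arbitrary with finite support, and the size of the support plays no role. We have a *simulator* that takes any history and draws a complete scenario, with its demands, from the conditional distribution.

We let $X_v(t)$ be the cumulative quantity released to $v$ by stage $t$. A *plan* for $v$ is a nonnegative, nondecreasing and possibly randomized process $X_v$ such that $X_v(t)$ uses only the information available in period $\ell_v+t$. Letting $D_i(t)$ be the cumulative demand at retailer $i$ through period $\ell_i+L_i+t$, the net inventories at a retailer $i$ and at any other location $v$ are

$$I_i(t)=X_i(t)-D_i(t),\qquad I_v(t)=X_v(t)-\sum_{w\in\mathcal S(v)}X_w(t). \tag{1}$$

A *policy* is a collection of plans with $I_v(t)\ge0$ at every depot and stage on every sample path. With holding costs $h_v$, backlog costs $b_i$ and $x^\pm=\max\{\pm x,0\}$, the optimal cost is

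$$Z^*=\min_{\text{policies}}\ \mathbb E\sum_{t=1}^\tau\Big\{\sum_{v\in\mathcal V}h_v\,I_v(t)^+ +\sum_{\text{retailers }i}b_i\,I_i(t)^-\Big\}. \tag{2}$$

We assume that all $h_v$ and $b_i$ lie in $[1,\rho]$, and that the holding cost of a retailer is at least that of its predecessor. We consider two classes of networks, both with any number of retailers.

**(A)** Among the directed paths consisting only of depots, including paths with one node, at most $\kappa$ start at any given depot and at most $\kappa$ end at it.

**(B)** The network is a tree directed away from its root, with at most $\kappa$ depots on any directed path. The retailers have a common backlog cost, and holding costs are nondecreasing along the arcs.

One warehouse with heterogeneous retailers belongs to class (A) with $\kappa=1$. We count a simulator call, an arithmetic operation and a uniform random draw as one operation each.

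**Theorem 1** *For every $\rho$, $\kappa$ and $\epsilon>0$, there is a constant $C$ with the following property. For every instance of problem (2) that satisfies the assumptions above and belongs to class (A) or (B), we can implement a randomized policy with expected cost at most $(1+\epsilon)Z^*$ by using at most $(|\mathcal V|T)^C$ operations over the whole horizon.*

Sections 3 to 6 deal with class (A). We take $\epsilon\le1$, and a *constant* depends only on $\rho$, $\kappa$ and $\epsilon$. For any process $Y$, we write $\|Y\|=\mathbb E\sum_{t=1}^\tau|Y(t)|$. We use $\wedge$ and $\vee$ for minimum and maximum, and drop the stage from relations that hold at every stage in every scenario.

## 3 Relaxing the Availability Constraints

We round each backlog cost up to a power of $1+\epsilon$, which leaves at most $n_0=1+\lceil\log_{1+\epsilon}\rho\rceil$ distinct values. The optimal cost $Z$ after rounding is at most $(1+\epsilon)Z^*$.

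For each depot and each rounded value, we insert a *pool* between the depot and its retailers with that backlog cost. A pool has zero lead time and the holding cost of its depot. Its stock is physically at the depot, so requiring nonnegative stock at the pools leaves the problem unchanged. The depots and pools form the *core*. At most $\kappa'=\kappa(1+n_0)$ directed paths within the core start at any node. Every location has at most $\kappa$ predecessors, and at most $\kappa+2$ directed paths end at it.

We now allow shortages in the core. A pool gets the backlog cost of its retailers, and every depot gets the backlog cost $\beta=2\rho(\kappa+1)\kappa'$. For any collection of processes $X$, we define

$$F(X)=\sum_v\mathbb E\sum_{t=1}^\tau g_v(I_v(t)),\qquad g_v(x)=h_vx^++b_vx^-. \tag{3}$$

This function is convex and agrees with the rounded cost on policies. The next proposition shows that the relaxation is exact.

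**Proposition 2** *Any collection of plans $X$ can be converted, as the periods unfold and with polynomially many operations, into a policy $Y$ with $F(Y)\le F(X)$.*

**Proof** We follow a topological order, with $Y_v=X_v$ when $v$ has no predecessors. A core node $v$ treats the increments of $X_w$ for $w\in\mathcal S(v)$ as requests. It fills them from its cumulative receipts $Y_v$ in order of arrival, breaking ties in a fixed order. Let $X_{vw}$ be the cumulative amount set aside for $w$. This is a plan for $w$, since all successors of $v$ make their stage $t$ decisions in period $\ell_v+L_v+t$. Setting $Y_w=\min_{v\in\mathcal P(w)}X_{vw}$ gives a policy.

Let $d_w=X_w-Y_w\ge0$, and let $I_v$ refer to $X$. The unfilled requests at $v$ total at most $I_v^-+d_v$, so $d_w\le\sum_{v\in\mathcal P(w)}(I_v^-+d_v)$. Expanding this recursion along paths gives

$$\sum_{w\text{ in the core}}d_w\le\kappa'\sum_{\text{depots }v}I_v^-.$$

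First, we replace $X$ by $Y$ in the core only. This removes all shortage penalties at the depots. Each process appears in at most $\kappa+1$ of the net inventories, and the remaining costs have slopes at most $2\rho$. By the choice of $\beta$, the value of $F$ does not increase.

Second, we replace $X$ by $Y$ at the retailers. The total reduction at the retailers of a pool equals the shortage at that pool. This shortage disappears, and the cost of the retailers rises by at most the penalty that the pool was paying. □

We define the requirements in the core recursively by $D_v=\sum_{w\in\mathcal S(v)}D_w$. By (1), $X_v-D_v$ is the sum, over the directed paths starting at $v$, of the net inventory at the last node. Since $g_v(x)\ge|x|$, we get

$$\sum_v\|X_v-D_v\|\le(\kappa+2)F(X). \tag{4}$$

All slopes in (3) are at most $\beta$ in absolute value. With $\Lambda=(\kappa+1)\beta$, we also get

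$$|F(X)-F(X')|\le\Lambda\sum_v\|X_v-X'_v\|. \tag{5}$$

## 4 Single Location Problem

Our algorithm works in *rounds*. A round constructs plans whose decisions in each period are computed from the history by simulation. We then append the samples, random numbers and decisions of each period to the observation of that period. The next round works with this enlarged scenario.

We use two properties of this construction. First, the appended data are generated from the past and from fresh randomness. A plan for the enlarged scenario is therefore a randomized plan for the earlier one, and enlargement does not change the optimal value of a problem defined earlier. Second, the enlarged scenario has a simulator: we complete the earlier scenario and run the procedure of the round over the remaining periods. If the round takes $n$ operations over the horizon, then a call to the new simulator takes $O(n)$ operations, counting calls to the old one. Hence, a constant number of polynomial rounds takes polynomial time in terms of the original simulator.

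Every round addresses problems of the following form. For each stage $t$, let $a_t(u)$ and $c_t(u)$ be step functions of $u>0$ with at most two bounded breakpoints. They are computed from the complete scenario, so they may depend on the future. We require that

$$0\le a_t,c_t\le B,\qquad a_t+c_t\ge1,\qquad a_t-c_t\text{ is nondecreasing in }u,$$

and that $c_t$ vanishes beyond the last breakpoint. The problem is to find a plan minimizing

$$J(X)=\mathbb E\sum_{t=1}^\tau\Big\{\int_0^{X(t)}a_t(u)\,du+\int_{X(t)}^\infty c_t(u)\,du\Big\}. \tag{6}$$

The constraints $X(t)\le X(t+1)$ have the same dual network flow structure as the constraint generation problem of Tong and Topaloglu (2014). Here the network is the scenario tree, which is too large to write down. However, the structure still lets us treat each level $u$ separately.

**Proposition 3** *For fixed $B$ and $\delta\in(0,1]$, two rounds with $\tau^{O(1)}$ operations each construct a bounded plan $X$ with $J(X)\le(1+\delta)\inf J$.*

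**Proof** We fix $u$ and omit it from the notation. Releasing unit $u$ at stage $t\in\{1,\dots,\tau+1\}$, where $\tau+1$ means never, costs

$$\Gamma_t=A_t+\sum_{s<t}c_s,\qquad\text{where } A_t=\sum_{s=t}^\tau a_s.$$

Let $z$ be the minimum of $\mathbb E\Gamma_\nu$ over stopping times $\nu$. We construct a randomized stopping time with cost at most $(1+\delta)z$. Put $\eta=\delta/7$ and $H=B(\tau+1/\eta)$. We write $\mathbb E_t$ for the expectation given the information at stage $t$, with full information at stage $\tau+1$.

*First round.* For $\lambda\in\{\eta,1/\eta\}$, we define a stopping time $\sigma(\lambda)$. At stage $t$, we draw $N\ge36H^2/\eta^2$ completions of the history and compute the sample means $\hat c$ and $\hat A$ of $c_t$ and $A_t$. We stop with probability $\lambda\hat c/\hat d$, where $\hat d=\lambda\hat c+\hat A$. Let $q_t$ be the expectation of this probability given the history, and let $\bar d=\lambda\mathbb E_tc_t+\mathbb E_tA_t$.

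Every sample of $\lambda c_t+A_t$ lies in $[\eta,H]$. Conditional on the first sample, the mean of $|\hat d-\bar d|$ is at most $2H/\sqrt N\le\eta/3$, so the mean of $\bar d/\hat d$ lies in $[2/3,4/3]$. By symmetry, we may replace the numerators of $\lambda\hat c/\hat d$ and $\hat A/\hat d$ by their first samples without changing the expectations. Thus, $q_t$ and $1-q_t$ equal $\lambda\mathbb E_tc_t/\bar d$ and $\mathbb E_tA_t/\bar d$ up to factors in $[2/3,4/3]$. This gives

$$\tfrac12\lambda(1-q_t)\,\mathbb E_tc_t\ \le\ q_t\,\mathbb E_tA_t\ \le\ 2\lambda(1-q_t)\,\mathbb E_tc_t. \tag{7}$$

Let $\nu$ be a stopping time that does not use the randomness of $\sigma=\sigma(\lambda)$. We multiply the second inequality in (7) by $\mathbf 1\{\sigma\ge t,\nu>t\}$ and the first by $\mathbf 1\{\sigma\ge t,\nu\le t\}$. Taking expectations and summing over $t$ yields

$$\mathbb E[A_\sigma\mathbf 1\{\sigma<\nu\}]\le2\lambda\,\mathbb E\sum_{t<\nu}c_t,\qquad \mathbb E\sum_{\nu\le t<\sigma}c_t\le\frac2\lambda\,\mathbb E[A_\sigma\mathbf 1\{\sigma\ge\nu\}]\le\frac2\lambda\,\mathbb EA_\nu.$$

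Therefore,

$$\mathbb E\Gamma_{\nu\wedge\sigma}\le(1+2\lambda)\,\mathbb E\Gamma_\nu,\qquad \mathbb E\Gamma_{\nu\vee\sigma}\le(1+2/\lambda)\,\mathbb E\Gamma_\nu. \tag{8}$$

Taking $\nu$ optimal and using $\Gamma_\sigma=\Gamma_{\nu\wedge\sigma}+\Gamma_{\nu\vee\sigma}-\Gamma_\nu$, we obtain $\mathbb E\Gamma_\sigma\le3z/\eta$.

We run the two rules with independent randomness and set $\alpha=\sigma(1/\eta)$ and $\omega=\alpha\vee\sigma(\eta)$. By (8), the stopping time $\nu'=(\nu\wedge\sigma(\eta))\vee\alpha$ lies in $[\alpha,\omega]$ and costs at most $(1+2\eta)^2z$. Also, $\mathbb E\Gamma_\alpha\le3z/\eta$ and $\mathbb E\Gamma_\omega\le6z/\eta$. When $\alpha<\omega$, we have $\Gamma_\alpha+\Gamma_\omega\ge a_\alpha+c_\alpha\ge1$. So, the weight $G=1+\Gamma_\omega\in[1,H]$ satisfies

$$\mathbb E[G\,\mathbf 1\{\alpha<\omega\}]\le15z/\eta. \tag{9}$$

*Second round.* The information now includes the first round. For $\alpha\le t\le\omega$, we define

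$$U_t^1=\frac{\mathbb E_t\Gamma_t}{\mathbb E_tG},\qquad m^k=\min_{\alpha\le t\le\omega}U^k_t,\qquad U^{k+1}_t=U^k_t-\frac{\mathbb E_t[G\,m^k]}{\mathbb E_tG}.$$

Since $m^k\le U^k_t$, induction gives $0\le U_t^{k+1}\le U_t^k\le H$, so $m^k$ is nonincreasing in $k$. The value of $m^k$ is known at stage $\omega$, so $U_\omega^{k+1}=U_\omega^k-m^k$. As $U^1_\omega\le1$, it follows that $m^K\le1/K$. Furthermore, every randomized stopping time $\mu\in[\alpha,\omega]$ satisfies

$$\mathbb E\Gamma_\mu=\mathbb E[G\,U^K_\mu]+\sum_{k<K}\mathbb E[G\,m^k]. \tag{10}$$

We take $K=\lceil60/\eta^2\rceil$ and estimate $U^K_t$ recursively. We replace each ratio of expectations by a $G$-weighted average over $N'$ fresh completions, where the quantity averaged for $U_t^1$ is $\Gamma_t/G$. On each completion, we estimate $m^k$ by estimating $U^k$ at all of its stages in $[\alpha,\omega]$. One estimate of $U_t^K$ involves at most $(4N'\tau)^K$ averages.

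By Hoeffding's inequality, a weighted average of exact values misses its target by more than $\zeta$ with probability at most $2\exp(-N'\zeta^2/(2H^4))$. If none does, then the errors satisfy $e_1\le\zeta$ and $e_{k+1}\le2e_k+\zeta$. We take $\zeta=2^{-K}/K$ and let $N'$ be a large enough multiple of $\tau^5$. Conditional on the actual scenario, all estimates along it are then accurate to within $1/K$, except with probability at most $1/(KH)$.

Let $\hat\nu$ be the first stage in $[\alpha,\omega]$ whose estimate is at most $2/K$, or $\omega$ if there is none. Since $m^K\le1/K$, accurate estimates imply $U^K_{\hat\nu}\le3/K$. The conditional mean of $U^K_{\hat\nu}$ is therefore at most $4/K$. Noting that $\hat\nu=\nu'$ when $\alpha=\omega$, relations (9) and (10) give

$$\mathbb E\Gamma_{\hat\nu}\le\mathbb E\Gamma_{\nu'}+\frac4K\cdot\frac{15z}{\eta}\le\big[(1+2\eta)^2+\eta\big]z\le(1+\delta)z.$$

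*Combining the units.* We use the same samples and random numbers for all $u$. The computations depend on $u$ only through its position among the $\tau^{O(1)}$ sampled breakpoints, so we perform them once per interval. Units beyond all of these breakpoints are not released. Let $X(t)$ be the length of $\{u:\hat\nu(u)\le t\}$, which defines a bounded plan. Since $a_t-c_t$ is nondecreasing, replacing this set by $(0,X(t)]$ does not raise the cost of stage $t$. Thus, $J(X)\le(1+\delta)\int z(u)\,du$. Any plan releases each unit at a stopping time, so $\int z(u)\,du\le\inf J$. □

## 5 Reducing the Range of the Decisions

By (4), an optimal policy stays close to the requirements on average. We need to know in which stages and scenarios it may stray from them. The first step is to approximate a band around the requirements, which depends on the future, by two plans. To *clip* $X$ to plans $\underline X\le\overline X$ is to replace it by $(X\vee\underline X)\wedge\overline X$, which is again a plan. The *radius* of these bounds is $r=|\underline X-D|\vee|\overline X-D|$.

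**Proposition 4** *Fix a location with requirement $D$, a bounded process $s\ge0$ computed from the scenario, and $\gamma,\delta\in(0,1]$. Two rounds construct plans $\underline X\le\overline X$ with the following property. For every plan $X$, with clipped version $X'$, there is a process $X''$ lying between $X$ and the point of $[D-s,D+s]$ nearest to $X$ such that*

$$\|r\|\le\frac5\gamma\big(\|X-D\|+\|s\|\big),\qquad \|X'-X''\|\le2\gamma\|X-D\|+2\delta\big(\|X-D\|+\|s\|\big). \tag{11}$$

**Proof** Let $m=\|X-D\|+\|s\|$ and $Q=(D-s)^+$. We apply Proposition 3 with $a_t(u)=\mathbf 1\{u>Q(t)\}/\gamma$ and $c_t(u)=\mathbf 1\{u\le Q(t)\}$. It gives a plan $Y$ that minimizes

$$\tilde J(Y)=\|(Y-Q)^+\|+\gamma\|(Q-Y)^+\|$$

to within a factor of $1+\delta$. Since $\tilde J(X)\le m$, we have $\|Y-Q\|\le2m/\gamma$. Since $Y\wedge X$ is a plan, we also have

$$\delta m\ge\tilde J(Y)-\tilde J(Y\wedge X)=\|(Y-(X\vee Q))^+\|-\gamma\|((Y\wedge Q)-X)^+\|.$$

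Using $Q\le D$, we obtain $\|(Y-(X\vee Q))^+\|\le\gamma\|X-D\|+\delta m$.

Next, we let $Q'=D+s$ and interchange the two weights to get a plan $Y'$. Comparing it with $Y'\vee X$ gives $\|Y'-Q'\|\le2m/\gamma$ and $\|((X\wedge Q')-Y')^+\|\le\gamma\|X-D\|+\delta m$ in the same way.

We set $\underline X=Y\wedge Y'$ and $\overline X=Y\vee Y'$. The first claim follows from $r\le s+|Y-Q|+|Y'-Q'|$. For the second, take $X''=\underline X\wedge(X\vee Q)$ where $X<\underline X$, take $X''=\overline X\vee(X\wedge Q')$ where $X>\overline X$, and take $X''=X$ elsewhere. Then $|X'-X''|\le(Y-(X\vee Q))^++((X\wedge Q')-Y')^+$. □

For the retailers, the pools make a band of width zero sufficient. This is not so in the core, where it can be optimal to let some customers wait in order to protect stock for others. There, we use a sequence of rapidly growing bands. If a deviation lies inside a band, clipping barely changes it. If it is far larger than the bounds, the clipped solution is cheap by comparison. Each deviation falls between these two cases for at most one band.

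**Proposition 5** *A constant number of rounds constructs plans $\underline X_v\le\overline X_v$ for all locations such that $\sum_v\|r_v\|\le C_2Z$ for a constant $C_2$, and some collection of plans $X^\circ$ within these bounds satisfies $F(X^\circ)\le(1+4\epsilon)Z$.*

**Proof** Let $X^*$ be an optimal policy for the rounded costs. By (4), $\sum_v\|X^*_v-D_v\|\le(\kappa+2)Z$. We set $\gamma=\epsilon/(4\Lambda(\kappa+2))$.

*Retailers.* We apply Proposition 4 to each retailer with $s=0$ and $\delta=\gamma$. Moving $X_i^*$ toward $D_i$ never increases $F$. An upward move saves $b_i$ per unit at the retailer and costs at most $b_i$ at its pool. A downward move saves $h_i$ per unit and costs at most the holding cost of the pool, which is no larger. Let $X$ be obtained from $X^*$ by clipping at the retailers. By (5) and (11),

$$F(X)\le Z+4\Lambda\gamma(\kappa+2)Z=(1+\epsilon)Z.$$

*Construction in the core.* For a core node $v$, let $\mathcal N(v)$ consist of $v$ and its successors in the core. Each such set has at most $\kappa'$ elements, and each node belongs to at most $\kappa+1$ of them. Let $R_v$ be the sum of the radii of the retailers in $\mathcal S(v)$, and put

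$$W_v=R_v+\sum_{w\in\mathcal N(v)}|X_w-D_w|.$$

We have $\sum_v\|W_v\|\le C_0Z$ with $C_0=(5/\gamma+\kappa+1)(\kappa+2)$. Let $M=\lceil2\beta C_0/\epsilon\rceil$.

Starting with thresholds $\theta_v^1=0$, we repeat the following for $k=1,\dots,M$. We apply Proposition 4 to each core node $w$ with the band

$$s_w^k=\max\{\theta^k_v:w\in\mathcal N(v)\},$$

and obtain bounds with radius $r^k_w$. We then set

$$\theta_v^{k+1}=\theta_v^k+M\Big(R_v+\sum_{w\in\mathcal N(v)}r_w^k\Big).$$

This construction does not use $X^*$. By induction and the first inequality in (11), there is a constant $C_1$, independent of $\delta$, such that $\sum_w\|s_w^k\|$ and $\sum_w\|r_w^k\|$ are at most $C_1Z$ for all $k\le M$. We use $\delta=\epsilon/(2\Lambda(\kappa+2+C_1))$ in these applications.

*Cost of clipping.* Let $X^k$ be obtained from $X$ by clipping the core to the $k$th bounds, and let $I^k$ and $I$ be the net inventories under $X^k$ and $X$. Let $e_w^k$ be the process $|X'-X''|$ of Proposition 4 for node $w$. By (11), $\Lambda\sum_w\|e_w^k\|\le2\epsilon Z$. We fix a core node $v$, a stage and a scenario, and write $e=\sum_{w\in\mathcal N(v)}e_w^k$. There are three cases.

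1. If $W_v\le\theta_v^k$, then $X_w$ lies in its band for every $w\in\mathcal N(v)$. Hence $X_w''=X_w$ and $|I_v^k-I_v|\le e$.
2. If $W_v>\theta_v^{k+1}$, then $|I_v^k|\le R_v+\sum_{w\in\mathcal N(v)}r_w^k\le W_v/M$.
3. Otherwise, we use $|X_w^k-D_w|\le|X_w-D_w|+e_w^k$ to get $|I_v^k|\le W_v+e$.

Since $g_v$ is nonnegative with slopes at most $\beta$, all three cases give

$$g_v(I_v^k)-g_v(I_v)\le\beta e+\frac{\beta W_v}{M}+\beta W_v\,\mathbf 1\{\theta_v^k<W_v\le\theta_v^{k+1}\}.$$

The thresholds are nondecreasing in $k$, so the indicator equals one for at most one $k$. Summing over nodes and stages, taking expectations and averaging over $k$, we obtain

$$\frac1M\sum_{k=1}^MF(X^k)\le F(X)+2\epsilon Z+\frac{2\beta C_0}{M}Z\le(1+4\epsilon)Z.$$

As the final bounds in the core, we take the averages of the $M$ lower plans and of the $M$ upper plans. Their radii have total norm at most $C_1Z$. They enclose $X^\circ=\frac1M\sum_kX^k$, and the convexity of $F$ completes the proof. □

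Averaging avoids having to identify a good value of $k$. This matters because $Z$ may come from events that are too rare to estimate by simulation.

## 6 Computing the Prices

We have $g_v(x)=\max\{\pi x:\pi\in[-b_v,h_v]\}$. So, for prices $\pi_v(t)\in[-b_v,h_v]$ that may depend on the complete scenario,

$$\mathcal L(X,\pi)=\sum_v\mathbb E\sum_{t=1}^\tau\pi_v(t)\,I_v(t)\le F(X). \tag{12}$$

The function $\mathcal L$ is affine in $X$ and separates by location. The coefficient of $X_w$ is $p_w=\pi_w-\sum_{v\in\mathcal P(w)}\pi_v$, and $|p_w|\le\Lambda$. The next proposition shows that a constant number of price updates suffices once the bounds are in place.

**Proposition 6** *Given bounds with $\sum_v\|r_v\|\le C_2Z$, a constant number of rounds constructs plans $\hat X$ such that $F(\hat X)\le F(X^\circ)+\epsilon Z$ for every collection of plans $X^\circ$ within the bounds.*

**Proof** We start with $\pi^1=0$. Given $\pi^k$, we apply Proposition 3 to each location $w$ with

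$$(a_t(u),c_t(u))=\begin{cases}(0,\Lambda)&\text{if }u\le\underline X_w(t),\\ \big(1+p_w(t)^+,\ 1+p_w(t)^-\big)&\text{if }\underline X_w(t)<u\le\overline X_w(t),\\ (\Lambda,0)&\text{if }u>\overline X_w(t).\end{cases}$$

We clip the resulting plan to the bounds, which does not increase $J$, and call it $X_w^k$. For plans within the bounds, $J$ differs from $\mathbb E\sum_tp_w(t)X_w(t)$ by a term independ of the plan, and $J\le2(1+\Lambda)\|r_w\|$. Together with (12), this gives

$$\mathcal L(X^k,\pi^k)\le F(X^\circ)+2\delta(1+\Lambda)C_2Z. \tag{13}$$

The net inventories under $X^k$ satisfy $|I_v^k|\le\bar I_v$, where $\bar I_v=r_v+\sum_{w\in\mathcal S(v)}r_w$. With $K$ iterations in total and the convention $0/0=0$, we let $\pi_v^{k+1}(t)$ be the projection onto $[-b_v,h_v]$ of

$$\pi_v^k(t)+\frac{2\beta}{\sqrt K}\,\frac{I_v^k(t)}{\bar I_v(t)}.$$

Fix a location, a stage and a scenario. For every $\pi\in[-b_v,h_v]$, projection gives

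$$(\pi_v^{k+1}-\pi)^2\le(\pi_v^k-\pi)^2-\frac{4\beta}{\sqrt K}(\pi-\pi_v^k)\frac{I_v^k}{\bar I_v}+\frac{4\beta^2}K.$$

Summing over $k$, we get $\sum_k(\pi-\pi_v^k)I_v^k\le2\beta\sqrt K\,\bar I_v$. Let $\hat X=\frac1K\sum_kX^k$. We maximize over $\pi$, sum over locations and stages, and take expectations. Since $\beta\sum_v\|\bar I_v\|\le\Lambda C_2Z$, it follows that

$$F(\hat X)\le\frac1K\sum_{k=1}^K\mathcal L(X^k,\pi^k)+\frac{2\Lambda C_2}{\sqrt K}Z.$$

By (13), it suffices to take $\delta=\epsilon/(4(1+\Lambda)C_2)$ and $K=\lceil(4\Lambda C_2/\epsilon)^2\rceil$, where we may assume $C_2\ge1$. □

**Proof of Theorem 1 for class (A)** Propositions 5 and 6 give plans with $F(\hat X)\le(1+5\epsilon)Z$. Proposition 2 converts them into a policy whose cost is at most $(1+5\epsilon)(1+\epsilon)Z^*\le(1+11\epsilon)Z^*$. We use a constant number of rounds, each with polynomially many operations, so the total work is polynomial by the discussion at the start of Section 4. Replacing $\epsilon$ by $\epsilon/11$ gives the result. □

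## 7 Distribution Trees with Many Depots

In class (B), a depot may supply any number of other depots. The common backlog cost lets us treat every location as we treated the retailers in Proposition 5.

**Proof of Theorem 1 for class (B)** We use no rounding and no pools, so $Z=Z^*$. We give every depot the common backlog cost $b$ in (3) and take $\beta=\rho$. Inequalities (4) and (5) continue to hold.

To convert plans into a policy, we move down from the root. At each depot, we replace the plans of its successors by the amounts filled in order of arrival. This removes the shortage at the depot and raises the cost at each successor by at most $b$ per unit withheld. So, the conclusion of Proposition 2 holds.

We construct the bounds one depth at a time, starting with the deepest locations. For location $v$, we apply Proposition 4 with $s_v=\sum_{w\in\mathcal S(v)}r_w$ and $\delta=\gamma$, and we clip an optimal policy in the same order. When we reach a depot $v$, its successors have been clipped, so their total lies in $[D_v-s_v,D_v+s_v]$. At depots and retailers alike, moving $X_v$ toward its band thus moves $I_v$ toward zero. This saves $b$ or $h_v$ per unit at $v$ and costs no more than that at its predecessor.

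By (5) and (11), clipping one depth therefore increases $F$ by at most $4\Lambda\gamma((\kappa+2)Z+\sum_v\|s_v\|)$. By induction, $\sum_v\|s_v\|$ is at most a constant times $Z$, with a constant determined by the earlier depths. We choose $\gamma$ for the current depth to make the increase at most $\epsilon Z/(\kappa+1)$. By (11), the new radii again have total norm at most a constant times $Z$.

There are at most $\kappa+1$ depths, so the conclusion of Proposition 5 holds. Proposition 6 does not restrict the number of successors, and we finish as before. □

## 8 Interpretation

At a depot, $h_v-\pi_v(t)$ is a bid price for the use of one unit of stock during stage $t$. Each update raises this price in the scenarios where the depot is short and lowers it where stock is left over. The policy never needs the price in the actual scenario. It needs only samples of the price, which it obtains by running the earlier rounds on simulated futures.

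The dependence on the scenario is necessary for this decomposition. Take one stage, one depot and one retailer, with all unit costs equal to one. The demand is zero or one with equal probabilities, and it is revealed after the depot orders but before it ships. The optimal cost is $1/2$. A deterministic multiplier enforces availability only in expectation. Ordering $1/2$ and shipping the demand is then feasible with linear cost zero, so the resulting bound is zero.

Theorem 1 also applies to assemble-to-order systems with unequal component lead times, in which a product uses one unit of each of its components and is assembled instantly. We make each component a depot. We represent each product by a depot followed by a retailer, both with zero lead time and with the total holding cost of its components. Assembled stock is then the same as reserved components. Taking $\ell_v=\max_wL_w-L_v$ for the components aligns the network. If each product has at most $d$ components and each component serves at most $d$ products, then the network is in class (A) with $\kappa=d+1$, and the cost ratios grow by a factor of at most $d$. The numbers of products and components are unrestricted.

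Some dependence on $\rho$ is unavoidable with a simulator. Take one stage, zero lead times, unit holding costs and backlog cost $\rho\ge8$, with the demand revealed after shipping. In one instance there is no demand. In another, there is one unit of demand with probability $4/\rho$. A method with a finite ratio on the first instance must order nothing when all of its samples are zero. With at most $\rho/8$ samples, it then pays at least two on the second instance, where the optimal cost is below one. This example does not show that $\rho$ has to appear in the exponent.

## 9 Conclusions

We showed that stochastic inventory distribution with linear costs and bounded cost ratios admits a polynomial-time approximation scheme, for any number of retailers, any lead times and any demand process that can be simulated conditionally. The main step was to confine a nearly optimal solution between computable plans whose total distance is proportional to the optimal cost. A constant number of price updates is then enough.

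The result concerns complexity. The exponent from our proof is at least exponential in $1/\epsilon$, and we do not propose the scheme for direct use. Our analysis does not cover fixed ordering costs, capacities or indivisible units, and it does not produce a compact linear program. The main questions left open are whether $\rho$ can be removed from the exponent, and whether the bounds of Section 5 can support a method that works well with only a few rounds of simulation.
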